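\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{exam}[lemma]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}

\begin{document}

\title[Record Times Determine the Copula]{Record Times Determine the Copula: Domains of Attraction and Generalized Pareto Copulas without Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The record times of an iid sequence with a continuous distribution function carry no information about that function. We prove that the opposite holds for dependence: the joint law of the record times of the components of a random vector determines its copula, in every dimension and without any regularity condition on the copula.

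We obtain two characterizations. A copula is in a max-domain of attraction iff the vector of the first record times after time $n$, divided by $n$, converges in distribution. The limit determines the $D$-norm. If the observations arrive according to a Poisson process, then the convergence is exponentially fast iff the copula is a generalized Pareto copula (GPC). The exponent gives the exact level above which the copula has the generalized Pareto form.

The first characterization extends to strongly mixing stationary sequences. As an application, we recover the $D$-norm from the record times of a single iid sequence.
\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

Let $\bm X^{(1)},\bm X^{(2)},\dots$ be independent copies of a random vector (rv) $\bm X=(X_1,\dots,X_d)$, whose components have continuous distribution functions (df) $F_1,\dots,F_d$. The copula $C$ of $\bm X$ is the df of $\bm U=(F_1(X_1),\dots,F_d(X_d))$. The maximum $\bm M_m$ of the first $m$ copies has the copula
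\[
C_m(\bm u)=C^m\left(\bm u^{1/m}\right),\qquad \bm u\in[0,1]^d.
\]
Maxima, inequalities and arithmetic operations act on each component of a vector separately. We put $[r]:=\set{1,\dots,r}$, and for $A\subset[d]$ we denote by $\bm x_A$ the vector $\bm x$ with its components outside $A$ replaced by zero.

A \emph{$D$-norm} is a norm of the form $\norm{\bm x}_D=E(\max_j\abs{x_j}Z_j)$, where $Z_j\ge0$ and $E(Z_j)=1$. Each $D$-norm defines a max-stable df $G(\bm x)=\exp(-\norm{\bm x}_D)$, $\bm x\le\bm 0$, with the \emph{extreme value copula} $C_G(\bm u)=\exp(-\norm{\log(\bm u)}_D)$. We take the following classical facts for granted; see Falk (2019) for an account.

\begin{theorem}[de Haan and Resnick (1977), Deheuvels (1984), Galambos (1987)]\label{thm:classical}
A copula satisfies $C_m=C$ for all $m\in\N$ iff $C=C_G$ for some $D$-norm. Moreover, $C_m\to C_G$ as $m\to\infty$ iff
\begin{equation}\label{eq:doa}
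C(\bm u)=1-\norm{\bm 1-\bm u}_D+o(\norm{\bm 1-\bm u}_D)\qquad\text{as }\bm u\to\bm 1.
\end{equation}
\end{theorem}

In the latter case $C$ is in the \emph{domain of attraction} of $G$, written $C\in\mathcal D(G)$. If the remainder in \eqref{eq:doa} vanishes near $\bm 1$, then $C$ is a \emph{generalized Pareto copula} (GPC), a notion due to Aulbach et al.\ (2012). Falk, Padoan and Wisheckel (2018) characterize GPC by exceedance stability and base their definition of a multivariate generalized Pareto distribution on them. They argue that multivariate extreme value theory is a theory of copulas, governed by two stabilities, one for maxima and one for exceedances.

All these conditions concern the rv $\bm U$, which cannot be observed when the margins are unknown. Which property of the data do they express? We show that they can be read from the dates on which the components set their records. Put
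\[
T_j(n):=\min\set{i>n:\,X_j^{(i)}>\max_{l\le n}X_j^{(l)}},\qquad \bm T(n):=(T_1(n),\dots,T_d(n)).
\]
Thus $T_j(n)$ is the first record time of component $j$ after time $n$. By a theorem of R\'enyi (1962), the events that $X_j^{(i)}$ is a record, $i\in\N$, are independent with probabilities $1/i$. The record times of one component therefore have a universal law. In particular,
\begin{equation}\label{eq:renyi}
P(T_j(n)>k)=n/k,\qquad k=n,n+1,\dots
\end{equation}
Our main results concern their joint law.

\begin{itemize}
\item The distributions of $\bm T(n)$ for any $d$ different values of $n$ determine the whole copula $C$ (Theorem \ref{thm:main}).
\item The copula is in a domain of attraction iff $\bm T(n)/n$ converges in distribution. The limits have standard Pareto margins and correspond one-to-one to the $D$-norms (Theorem \ref{thm:doa}).
\item With Poisson arrivals, this convergence is exponentially fast iff $C$ is a GPC. The exponent is the largest $c$ such that $C$ has the generalized Pareto form above the level $1-c$ (Theorem \ref{thm:gpc}).
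\end{itemize}

The closest earlier work assumes a domain of attraction condition and deduces properties of records. Goldie and Resnick (1989) show in this way that a bivariate sequence has finitely many simultaneous records iff $G$ has independent margins. Dombry, Falk and Zott (2019) express the limiting probabilities of a record in some component, and in all components, by $D$-norms. Dombry, Ribatet and Stoev (2018) prove the convergence of the \emph{hitting scenario}, the partition of $[d]$ that tells which current records are held by the same observation; see also Dombry and Zott (2018). Falk, Khorrami Chokami and Padoan (2018) treat independent components. The implication from $C\in\mathcal D(G)$ to the convergence of $\bm T(n)/n$ belongs to this line of work. To our knowledge, its converse, the identification of the copula and the characterization of a GPC are new. The limiting hitting scenario does not identify the $D$-norm: for $d=2$, Dombry, Ribatet and Stoev (2018) show that its law depends only on Kendall's tau of $G$.

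The difficulty is that record probabilities are moments of $C$ with respect to a measure which itself depends on $C$. Information of this kind need not identify a copula. The distribution of $C(\bm U)$, for instance, does not (Genest and Rivest (2001)). We reduce the problem to a comparison principle for a product of partial derivatives. The same operator occurs in the Hamilton--Jacobi equation of nondominated sorting, which Calder et al.\ (2014) study by viscosity solutions. Our argument uses submodularity instead and requires no continuity of the derivatives.

Section \ref{sec:chain} contains this analytic part. Sections \ref{sec:copula}, \ref{sec:doa} and \ref{sec:gpc} establish the three results above, and Section \ref{sec:doa} also covers serially dependent observations. Section \ref{sec:delta} treats $\delta$-neighborhoods of a GPC. Statistical consequences follow in Section \ref{sec:estimation}.

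\section{Introducing Chain Measures}\label{sec:chain}

It is convenient to work with $\bm Y:=\bm 1-\bm U$, so that records become new minima. For $\bm x\in[0,\infty)^d$ put
\[
L(\bm x):=P(Y_j\le x_j\text{ for some }j),\qquad \ell(\bm x):=\norm{\bm x}_D .
\]
Then $L(\bm x)=1-C(\bm 1-\bm x)$ on $[0,1]^d$, and $L=1$ elsewhere. Both functions are of the form
\begin{equation}\label{eq:Lambda}
f(\bm x)=\Lambda(\set{\bm z:\,z_j\le x_j\text{ for some }j})
\end{equation}
with a $\sigma$-finite measure $\Lambda$ on $(0,\infty]^d\setminus\set{(\infty,\dots,\infty)}$. For $f=L$ it is the distribution of $\bm Y$. For $f=\ell$ it is $\Lambda(\cdot)=\int_0^\infty P(v/\bm Z\in\cdot)\,dv$. Apart from possible mass at infinity, each univariate margin of $\Lambda$ is Lebesgue measure, on $(0,1)$ in the first case and on $(0,\infty)$ in the second. With $\bm e_j$ the $j$-th unit vector,
\begin{equation}\label{eq:increment}
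f(\bm x+h\bm e_j)-f(\bm x)=\Lambda(\set{\bm z:\,x_j<z_j\le x_j+h,\ z_i>x_i\text{ for }i\ne j}).
\end{equation}

Hence $L$ and $\ell$ belong to the class $\mathcal F_d$ of all $f:[0,\infty)^d\to[0,\infty)$ with the following property: for each $j$ and $h>0$, the increment $f(\bm x+h\bm e_j)-f(\bm x)$ lies in $[0,h]$ and is nonincreasing in each $x_i$, $i\ne j$. Such an $f$ is Lipschitz continuous. We fix the versions
\[
\partial_jf(\bm x):=\limsup_{n\to\infty}n\left(f(\bm x+\bm e_j/n)-f(\bm x)\right)\in[0,1]
\]
of its partial derivatives. They are Borel functions, defined everywhere, and $\partial_jf$ is nonincreasing in each $x_i$, $i\ne j$.

\begin{defi}
Let $f\in\mathcal F_d$ and $J_f:=\prod_{j=1}^d\partial_jf$. The \emph{chain measure} $\kappa_f$ is the image of the measure $J_f(\bm x)\,d\bm x$ under the map
\[
\bm x\mapsto\bm w=\left(f(\bm x_{[1]}),f(\bm x_{[2]}),\dots,f(\bm x_{[d]})\right).
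\]
\end{defi}

For $A\subset[d]$ we denote by $f_A\in\mathcal F_{\abs A}$ the function $f(\bm x_A)$ of the variables $x_j$, $j\in A$, taken in their natural order.

The class $\mathcal F_d$ is closed under truncation. Indeed, for $c>0$ the increment of $f\wedge c:=\min(f,c)$ at $\bm x$ is the minimum of the increment of $f$ and of $(c-f(\bm x))^+$. This also gives $\partial_j(f\wedge c)=1_{\set{f<c}}\partial_jf$ and, therefore,
\begin{equation}\label{eq:truncation}
\kappa_{f\wedge c}\ \text{ is the restriction of }\kappa_f\text{ to }\set{w_d<c}.
\end{equation}

The density $J_f$ describes $d$ points, each of which is the smallest one in a different component. Formulas of this type are familiar from hitting scenarios, cf.\ Dombry and \'Eyi-Minko (2013).

\begin{lemma}\label{lem:density}
Let $f=L$ or $f=\ell$, with $\Lambda$ as in \eqref{eq:Lambda}. Restrict the product measure $\Lambda^{\otimes d}$ to those $(\bm z^{(1)},\dots,\bm z^{(d)})$ for which each $z_j^{(j)}$ is finite and smaller than all $z_j^{(i)}$, $i\ne j$. Its image under the map to $(z_1^{(1)},\dots,z_d^{(d)})$ is $J_f(\bm x)\,d\bm x$.
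\end{lemma}

\begin{proof}
Disintegrate $\Lambda$ on $\set{z_j<\infty}$ with respect to $z_j=v$ as $dv\,Q_j(v,d\bm z)$, where $Q_j(v,\cdot)=0$ for $v\ge1$ if $f=L$. The image measure then has the density
\[
\prod_{j=1}^dQ_j\left(x_j,\set{\bm z:\,z_i>x_i\text{ for }i\ne j}\right).
\]
By \eqref{eq:increment}, Lebesgue's differentiation theorem and Fubini's theorem, the $j$-th factor equals $\partial_jf(\bm x)$ almost everywhere (a.e.).
\end{proof}

The following comparison principle is the crucial step.

\begin{lemma}\label{lem:comparison}
Suppose that $f,g\in\mathcal F_d$ coincide on each face $\set{x_j=0}$. If, for some $m\in[d]$,
\begin{equation}\label{eq:product}
\prod_{j=1}^m\partial_jf\le\prod_{j=1}^m\partial_jg\qquad\text{a.e.\ on }\Omega:=\set{f>g},
\end{equation}
then $f\le g$ everywhere.
\end{lemma}

\begin{proof}
The function $\rho:=(f-g)^+$ is Lipschitz continuous and vanishes on the faces. Its partial derivatives are $\partial_j\rho=1_\Omega(\partial_jf-\partial_jg)$ a.e. We use induction on $m$. If $m=1$, then $\partial_1\rho\le0$ a.e. Thus $\rho$ vanishes on almost every line parallel to the first axis, and by continuity everywhere.

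Let $m\ge2$ and put
\[
b_j:=\prod_{i<j}\partial_if\prod_{j<i\le m}\partial_ig,\qquad j\in[m].
\]
Writing the difference of the two products in \eqref{eq:product} as a telescoping sum, we obtain
\begin{equation}\label{eq:transport}
\sum_{j=1}^mb_j\,\partial_j\rho\le0\qquad\text{a.e.\ on }[0,\infty)^d.
\end{equation}
No factor of $b_j$ is a derivative with respect to $x_j$. Hence $b_j\ge0$ is nonincreasing in $x_j$.

If $b\ge0$ is a bounded nonincreasing function of one variable, and $h\ge0$ is Lipschitz continuous with $h(0)=0$, then
\begin{equation}\label{eq:meanvalue}
\int_0^zb(v)h'(v)\,dv\ge b(z)h(z)\ge0 .
\end{equation}
To see this, let $z_\lambda$ be the length of the initial interval $\set{v\in[0,z]:\,b(v)>\lambda}$. The integral equals $\int_0^\infty h(z_\lambda)\,d\lambda$, and $z_\lambda=z$ for $\lambda<b(z)$.

Now integrate \eqref{eq:transport} over $\set{\bm x\in[0,R]^d:\,x_m\le z}$, where $0<z\le R$. In the $j$-th term integrate with respect to $x_j$ first and apply \eqref{eq:meanvalue}. The terms with $j<m$ are nonnegative. The last term is at least the integral of $b_m\rho$ over the slice $\set{\bm x\in[0,R]^d:\,x_m=z}$. This integral must therefore vanish. Since $z$ and $R$ are arbitrary,
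\[
\prod_{i=1}^{m-1}\partial_if=b_m=0\qquad\text{a.e.\ on }\Omega .
\]
Thus \eqref{eq:product} holds with $m-1$ in place of $m$, and the induction hypothesis applies.
\end{proof}

\begin{theorem}\label{thm:chain}
Suppose that $f,g\in\mathcal F_d$ coincide on the coordinate axes and that $\kappa_{f_A}=\kappa_{g_A}$ for each $A\subset[d]$ with $\abs A\ge2$. Then $f=g$.
\end{theorem}

\begin{proof}
For $d=1$ there is nothing to prove. By induction on $d$ we may assume that $d\ge2$ and that $f=g$ on each face. Write $\bm x=(\bm y,v)$ with $\bm y\in[0,\infty)^{d-1}$.

We first recover $\bm y$ from $\bm w$. Suppose that $J_f(\bm x)>0$ and let $r<d$. Then $\partial_rf(\bm x_{[r]})\ge\partial_rf(\bm x)>0$. Any increase of the $r$-th component of $\bm x_{[r]}$ therefore increases $f$ strictly, and so
\[
x_r=\sup\set{t\ge0:\,f(x_1,\dots,x_{r-1},t,0,\dots,0)\le w_r}.
\]
These equations express $\bm y$ recursively as a Borel function of $(w_1,\dots,w_{d-1})$, where the supremum of an empty or unbounded set is read as zero. They involve only the face $\set{x_d=0}$, so the same function works for $g$. Consequently, $\kappa_f=\kappa_g$ implies that the image of $J_f(\bm x)\,d\bm x$ under $\bm x\mapsto(\bm y,f(\bm x))$ equals the image of $J_g(\bm x)\,d\bm x$ under $\bm x\mapsto(\bm y,g(\bm x))$.

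Put $P_f:=\prod_{j<d}\partial_jf$, which is nonincreasing in $v$. The first of these images is $d\bm y\,\nu_{f,\bm y}(dw)$, where
\[
\nu_{f,\bm y}(B):=\int_0^\infty1_B(f(\bm y,t))\,P_f(\bm y,t)\,\partial_df(\bm y,t)\,dt .
\]
The function $f(\bm y,\cdot)$ is nondecreasing and absolutely continuous. If $B$ is an interval and the factor $P_f\le1$ is omitted, then the integral is the length of the part of $B$ in the range of $f(\bm y,\cdot)$. In particular, the two images are finite on bounded sets. Using intervals with rational endpoints, we conclude that $\nu_{f,\bm y}=\nu_{g,\bm y}$ for almost every $\bm y$.

Fix such a $\bm y$ and any $v$ with
\[
a:=g(\bm y,v)<f(\bm y,v)=:b .
\]
The range of $f(\bm y,\cdot)$ contains $(a,b)$, because $f(\bm y,0)=g(\bm y,0)\le a$. Moreover, $f(\bm y,t)\in(a,b)$ forces $t<v$, whereas $g(\bm y,t)\in(a,b)$ forces $t>v$. The monotonicity of $P_f$ and $P_g$ gives
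\[
(b-a)P_f(\bm y,v)\le\nu_{f,\bm y}((a,b))=\nu_{g,\bm y}((a,b))\le(b-a)P_g(\bm y,v).
\]
This is condition \eqref{eq:product} with $m=d-1$. Lemma \ref{lem:comparison} yields $f\le g$, and $g\le f$ follows by symmetry.
\end{proof}

\section{Characterization of a Copula}\label{sec:copula}

The distribution of $\bm T(n)$ is given by the numbers
\[
p_C(n;\bm k):=P(\bm T(n)>\bm k),\qquad\bm k\in\N^d .
\]
A component $k_j\le n$ imposes no condition. Suppose that $k_1\ge\dots\ge k_d\ge k_{d+1}:=n$. Then $\bm T(n)>\bm k$ means that, for each $r$, no observation with index in $(k_{r+1},k_r]$ exceeds $\bm M_n$ in any of the first $r$ components. Conditioning on the maximum gives
\begin{equation}\label{eq:p}
p_C(n;\bm k)=\int\prod_{r=1}^dC(u_1,\dots,u_r,1,\dots,1)^{k_r-k_{r+1}}\,dC^n(\bm u).
\end{equation}
Other orderings of $\bm k$ are handled by permuting the components. The next result states that the map $C\mapsto p_C$ loses nothing.

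\begin{theorem}\label{thm:main}
Let $C$ and $C'$ be arbitrary copulas on $\R^d$. If $\bm T(n)$ has the same distribution under $C$ as under $C'$ for $d$ different values of $n\in\N$, then $C=C'$. In particular, the joint law of the record times after any fixed time determines the copula.
\end{theorem}

\begin{proof}
Let $N\ge d$ be the largest of the given values of $n$, and fix $k_1\ge\dots\ge k_d\ge N$. Denote by $I_j$ the index of the smallest among $Y_j^{(1)},\dots,Y_j^{(k_j)}$, which is unique with probability one. Then $T_j(n)>k_j$ iff $I_j\le n$. Put
\[
q_r(\bm k):=P(\set{I_1,\dots,I_d}=[r]),\qquad r\in[d].
\]
The first $k_d$ observations compete in every component and are exchangeable. Hence
\[
p_C(n;\bm k)=\sum_{r=1}^d\binom nr q_r(\bm k),\qquad 1\le n\le k_d .
\]
The right-hand side is a polynomial in $n$ of degree at most $d$, which vanishes at $n=0$. It is determined by its values at $d$ different positive integers. So the given distributions determine its coefficient of $n^d$, which is
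\[
q_d(\bm k)/d!=P(I_1=1,\dots,I_d=d).
\]
Conditioning on the first $d$ observations and applying Lemma \ref{lem:density}, we find, now with $k_{d+1}:=d$,
\begin{align*}
P(I_1=1,\dots,I_d=d)&=\int\prod_{r=1}^d\left(1-L(\bm x_{[r]})\right)^{k_r-k_{r+1}}J_L(\bm x)\,d\bm x\\
&=\int\prod_{r=1}^d(1-w_r)^{k_r-k_{r+1}}\,\kappa_L(d\bm w).
\end{align*}
The numbers $k_1-k_2,\dots,k_{d-1}-k_d$ and $k_d-N$ are arbitrary nonnegative integers. We therefore know all moments of the finite measure $(1-w_d)^{N-d}\kappa_L(d\bm w)$ on $[0,1]^d$, and thus the measure itself. As $L=L\wedge1$, the measure $\kappa_L$ is concentrated on $\set{w_d<1}$ by \eqref{eq:truncation}. Hence $\kappa_L$ is determined.

The same argument, applied to the components in $A$, determines $\kappa_{L_A}$ for each $A\subset[d]$. On the axes we have $L(t\bm e_j)=\min(t,1)$ for every copula. The assertion now follows from Theorem \ref{thm:chain}.
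\end{proof}

The uniqueness theorem comes with a continuity theorem.

\begin{cor}\label{cor:continuity}
A sequence of copulas $C^{(m)}$ converges iff $p_{C^{(m)}}(n;\bm k)$ converges for all $n$ and $\bm k$. The limit $C^*$ then satisfies $p_{C^*}=\lim_mp_{C^{(m)}}$.
\end{cor}

\begin{proof}
The set of copulas is compact under uniform convergence, which is equivalent on this set to pointwise and to weak convergence. Along a convergent sequence the integrand in \eqref{eq:p} converges uniformly and the integrating measure converges weakly. So $C\mapsto p_C(n;\bm k)$ is continuous. Conversely, if $p_{C^{(m)}}$ converges, then all accumulation points of $C^{(m)}$ coincide by Theorem \ref{thm:main}.
\end{proof}

\begin{exam}
Split the components of $\bm X$ into two groups, and suppose that the record times of one group are independent of those of the other. Then $C$ yields the same law of record times as the product of the copulas of the two groups. By Theorem \ref{thm:main} the two groups of components are themselves independent.
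\end{exam}

\section{Characterization of the Domain of Attraction}\label{sec:doa}

Given a $D$-norm, let the rv $\bm\eta$ follow the corresponding df $G$. Define the continuous function
\[
H_D(\bm t):=E\left(\exp\left(-\int_1^\infty\norm{\bm\eta_{\set{j:\,t_j>v}}}_D\,dv\right)\right),\qquad\bm t\in[0,\infty)^d .
\]
It satisfies $H_D(t,1,\dots,1)=1/t$ for $t\ge1$, and likewise in the other components. For $\bm t\ge\bm 1$ it equals $1/\prod_jt_j$ if the norm is $\norm\cdot_1$, and $1/\max_jt_j$ if the norm is $\norm\cdot_\infty$. Its values $H_D(n\bm 1)$ appear in Dombry, Falk and Zott (2019) as probabilities of a record in all components.

The rv $\exp(\bm\eta/n)$ has the df $C_G^n$. Equation \eqref{eq:p} therefore gives
\begin{equation}\label{eq:pG}
p_{C_G}(n;\bm k)=H_D(\bm k/n),\qquad n\in\N,\ \bm k\in\N^d .
\end{equation}

\begin{theorem}\label{thm:doa}
Let $C$ be an arbitrary copula.
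\begin{enumerate}
\item[(i)] $C$ is an extreme value copula iff $p_C(mn;m\bm k)=p_C(n;\bm k)$ for all $m,n\in\N$ and $\bm k\in\N^d$.
\item[(ii)] $C\in\mathcal D(G)$ for some $G$ iff $\bm T(n)/n$ converges in distribution. In this case
\[
P(\bm T(n)/n>\bm t)\to_{n\to\infty}H_D(\bm t),\qquad\bm t\ge\bm 1,
\]
where $\norm\cdot_D$ is the $D$-norm of $G$.
\item[(iii)] Different $D$-norms have different functions $H_D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (iii) follows from \eqref{eq:pG} and Theorem \ref{thm:main}.

Divide the observations into consecutive blocks of length $m$. The block maxima are iid with continuous margins and copula $C_m$. Component $j$ sets a record within a block iff the maximum of this block is a record among the block maxima. Hence
\begin{equation}\label{eq:blocks}
P(\bm T(mn)>m\bm k)=p_{C_m}(n;\bm k).
\end{equation}
By Theorem \ref{thm:main}, the condition in (i) thus means that $C_m=C$ for all $m$. This proves (i).

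Suppose that $C_m\to C_G$. By Corollary \ref{cor:continuity} and \eqref{eq:pG}, the probability in \eqref{eq:blocks} tends to $H_D(\bm k/n)$ as $m\to\infty$. Fix $\bm t\ge\bm 1$ and $n\ge2$, and put $\bm k^+:=\lceil n\bm t\rceil+\bm 1$ and $\bm k^-:=\lfloor n\bm t\rfloor-\bm 1$. The vector $\bm T(N)$ is nondecreasing in $N$. With $m:=\lfloor N/n\rfloor$ we therefore have, for large $N$,
\[
P(\bm T(mn)>m\bm k^+)\le P(\bm T(N)>N\bm t)\le P\left(\bm T((m+1)n)>(m+1)\bm k^-\right).
\]
Letting first $N$ and then $n$ tend to infinity shows that the middle term converges to $H_D(\bm t)$. The marginal limits $1/t$ imply tightness, so $\bm T(N)/N$ converges in distribution.

Suppose, conversely, that $\bm T(N)/N$ converges in distribution, and let $H$ be the survival function of the limit. The implication just proved, applied to a single component, shows that the limit has standard Pareto margins. Hence $H$ is continuous, and \eqref{eq:blocks} gives $p_{C_m}(n;\bm k)\to H(\bm k/n)$. By Corollary \ref{cor:continuity}, $C_m$ converges to a copula $C^*$ with $p_{C^*}(n;\bm k)=H(\bm k/n)$. By (i), $C^*$ is an extreme value copula.
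\end{proof}

\subsection{Serially dependent observations}

Environmental series are rarely independent over time, but part (ii) remains true under mixing. A stationary sequence is \emph{strongly mixing} if $\alpha(g)\to0$ as $g\to\infty$. Here $\alpha(g)$ is the supremum of $\abs{P(A\cap B)-P(A)P(B)}$ over all $n$, all events $A$ determined by the observations up to time $n$, and all events $B$ determined by those from time $n+g$ on.

\begin{theorem}\label{thm:mixing}
Let $\bm X^{(1)},\bm X^{(2)},\dots$ be strictly stationary and strongly mixing, with continuous univariate margins, and let $C_m$ now denote the copula of its maximum $\bm M_m$. Then $\bm T(n)/n$ converges in distribution iff $C_m$ converges to an extreme value copula $C_G$. The limit has the survival function $H_D$.
\end{theorem}

\begin{proof}
In the proof of Theorem \ref{thm:doa}\,(ii), the independence of the observations entered only through \eqref{eq:blocks}, and only as $m\to\infty$. It suffices, therefore, to show that
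\begin{equation}\label{eq:blocksmixing}
P(\bm T(mn)>m\bm k)-p_{C_m}(n;\bm k)\to_{m\to\infty}0 .
\end{equation}
We use the customary separation of blocks, cf.\ Hsing (1989). A maximum of finitely many random variables with continuous df has a continuous df. Let $\bm V^{(i)}$ be the maximum of the $i$-th block of length $m$, with its components transformed to the uniform distribution. Its df is $C_m$.

Put $g:=\lfloor\sqrt m\rfloor$, and let $\varepsilon_m$ be the probability that deleting the last $g$ observations of a block changes its maximum. Fix $K\in\N$. For large $m$ a block contains $K$ stretches of length $g$, separated by gaps of length $g$, one of which consists of the last $g$ observations. If the deletion changes component $j$, then this last stretch has the largest maximum in component $j$. The $K$ maxima have a common continuous df. After transformation to the uniform distribution, their joint df differs from the product df by at most $K\alpha(g)\to0$. So the probability that the last one is the largest tends to $1/K$. Thus $\limsup_m\varepsilon_m\le d/K$ for each $K$, that is, $\varepsilon_m\to0$.

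Let $N:=\max(n,k_1,\dots,k_d)$. The joint df of $\bm V^{(1)},\dots,\bm V^{(N)}$ differs from the product of $N$ copies of $C_m$ by at most $2N\varepsilon_m+N\alpha(g)\to0$. Along any subsequence with $C_m\to C^*$, these vectors therefore converge jointly in distribution to an iid sample from $C^*$. Up to a null set,
\[
\set{\bm T(mn)>m\bm k}=\set{V_j^{(i)}\le\max_{l\le n}V_j^{(l)}\text{ for }n<i\le k_j,\ j\in[d]}.
\]
The boundary of the corresponding set consists of configurations with ties, which have probability zero in the limit. So both terms in \eqref{eq:blocksmixing} tend to $p_{C^*}(n;\bm k)$ along the subsequence. Compactness of the set of copulas completes the proof.
\end{proof}

From now on the observations are independent again.

\section{Characterization of a GPC}\label{sec:gpc}

By \eqref{eq:renyi}, the distribution of $\bm T(n)/n$ has a lattice error of order $1/n$ for every copula. We remove it by letting the observations arrive at the points $\Gamma_1<\Gamma_2<\dots$ of an independent Poisson process with unit rate, a model for records that goes back to Pickands (1971). This clock can be simulated, so it requires no further data.

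Let $S_j(s)$ be the first arrival time after $s>0$ at which component $j$ sets a record; the first observation counts as a record. For an arbitrary copula $C$ and an arbitrary $D$-norm put
\[
\Delta(s):=\sup_{\bm t\ge\bm 1}\abs{P(\bm S(s)/s>\bm t)-H_D(\bm t)} .
\]
Denote by $c_*$ the largest $c\in[0,1]$ with $L\wedge c=\ell\wedge c$, that is, with
\[
\max(C(\bm u),1-c)=\max(1-\norm{\bm 1-\bm u}_D,1-c),\qquad\bm u\in[0,1]^d .
\]
On $[0,1]^d$ both $L$ and $\ell$ lie between $\norm\cdot_\infty$ and $\norm\cdot_1$. Hence $L=\ell$ on $[0,c_*/d)^d$, and $L=\ell$ on $[0,c]^d$ implies $c_*\ge c$. Thus $c_*>0$ iff $C$ is a GPC with the given $D$-norm.

\begin{theorem}\label{thm:gpc}
For each copula and each $D$-norm,
\begin{equation}\label{eq:upper}
\Delta(s)\le e^{-c_*s}\sum_{r=0}^{d-1}\frac{(c_*s)^r}{r!},\qquad s>0,
\end{equation}
and
\begin{equation}\label{eq:exponent}
\limsup_{s\to\infty}\frac1s\log\Delta(s)=-c_* .
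\end{equation}
A copula is a GPC iff $\bm S(s)/s$ converges in distribution and its survival function converges uniformly at an exponential rate.
\end{theorem}

The proof compares two Poisson processes. For $f=L$ and for $f=\ell$, take a Poisson process of points $(v,\bm z)$ with intensity $dv\,\Lambda(d\bm z)$, $v>0$, where $\Lambda$ is the measure in \eqref{eq:Lambda}. We call $v$ the time and $\bm z$ the mark of a point. Let $\bm\xi_f(s)$ be the minimum of the marks up to time $s$, the minimum of no marks being infinite. Then
\begin{equation}\label{eq:xi}
P(\bm\xi_f(s)>\bm x)=e^{-sf(\bm x)},\qquad\bm x\in[0,\infty)^d .
\end{equation}
For $\bm t\ge s\bm 1$, let $\pi_f(s;\bm t)$ be the probability that, for each $j$, the $j$-th component of $\bm\xi_f$ does not change during $(s,t_j]$. Conditioning on $\bm\xi_f(s)$ gives
\begin{equation}\label{eq:phi}
\pi_f(s;\bm t)=E\left(\varphi_f(\bm\xi_f(s))\right),\qquad\varphi_f(\bm x):=\exp\left(-\int_s^\infty f\left(\bm x_{\set{j:\,t_j>v}}\right)dv\right),
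\end{equation}
where $L=1$ at arguments with an infinite component. By \eqref{eq:xi}, $\bm\xi_\ell(s)$ is distributed as $-\bm\eta/s$. Consequently,
\[
\pi_L(s;\bm t)=P(\bm S(s)>\bm t),\qquad\pi_\ell(s;\bm t)=H_D(\bm t/s).
\]

\begin{lemma}\label{lem:polynomial}
Let $f=L$ or $f=\ell$, and let $t_1\ge\dots\ge t_d>t_{d+1}:=0$. On $(0,t_d]$, the function $s\mapsto\pi_f(s;\bm t)$ is a polynomial of degree at most $d$. Its coefficient of $s^d$ is
\begin{equation}\label{eq:laplace}
\int\exp\left(-\sum_{r=1}^d(t_r-t_{r+1})w_r\right)\kappa_f(d\bm w)<\infty .
\end{equation}
Moreover, the distribution of $\norm{\bm\eta}_D$ is a mixture of the gamma distributions with unit scale and shape parameters $1,\dots,d$.
\end{lemma}

For $d=2$ the last assertion is due to Ghoudi et al.\ (1998).

\begin{proof}
Among the points with time at most $t_j$, call the one whose mark has the smallest $j$-th component the \emph{winner} of $j$. With probability one it exists and is unique, unless there is no point up to time $t_j$. Then $\pi_f(s;\bm t)$ is the probability that all winners arrive by time $s$. Let $a_r(\bm t)$ be the probability that there are exactly $r$ different winners and that all of them arrive by time $t_d$.

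Condition on the marks of the points up to time $t_d$ and on all later points. This determines which points are winners, while the times of the points up to $t_d$ remain independent and uniform on $(0,t_d]$. Hence
\begin{equation}\label{eq:polynomial}
\pi_f(s;\bm t)=\sum_{r=0}^d(s/t_d)^ra_r(\bm t).
\end{equation}

The number $a_d(\bm t)$ is the expected number of ordered $d$-tuples of different points, with times at most $t_d$, whose $j$-th member is the winner of $j$ for each $j$. By the multivariate Mecke equation (Last and Penrose (2018), Theorem 4.4), it is obtained by adding $d$ fixed points to the process and integrating the probability that they form such a tuple with respect to the $d$-fold intensity. The times contribute the factor $t_d^d$. The marks must lie in the set described in Lemma \ref{lem:density}. If $\bm x$ is the vector of their winning components, then the probability that no point of the process displaces one of them is $\exp(-\sum_r(t_r-t_{r+1})f(\bm x_{[r]}))$. Lemma \ref{lem:density} now shows that $a_d(\bm t)/t_d^d$ equals \eqref{eq:laplace}.

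Finally take $f=\ell$ and $\bm t=\bm 1$. Then $a_0(\bm 1)=0$, and \eqref{eq:polynomial} with $s=1/(1+\lambda)$ gives
\[
E\left(e^{-\lambda\norm{\bm\eta}_D}\right)=H_D((1+\lambda)\bm 1)=\sum_{r=1}^da_r(\bm 1)(1+\lambda)^{-r},\qquad\lambda\ge0 .
\]
This is the Laplace transform of the asserted mixture.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gpc}]
We begin with \eqref{eq:upper}, which is trivial for $c_*=0$. Let $c_*>0$ and put $B:=\set{L<c_*}=\set{\ell<c_*}$. If $\bm x\in B$, then $[\bm 0,\bm x]\subset B$ and $L=\ell$ on this box. Thus $\varphi_L=\varphi_\ell$ on $B$. By \eqref{eq:xi} and the inclusion-exclusion principle, the distributions of $\bm\xi_L(s)$ and $\bm\xi_\ell(s)$ agree on each such box. They agree on $B$, which is a countable union of these boxes. As $0\le\varphi_f\le1$, equation \eqref{eq:phi} yields
\[
\Delta(s)\le P(\bm\xi_\ell(s)\notin B)=P(\norm{\bm\eta}_D\ge c_*s).
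\]
By Lemma \ref{lem:polynomial}, this is at most the corresponding tail probability of the gamma distribution with shape $d$. That is \eqref{eq:upper}.

For \eqref{eq:exponent} it remains to show that $\Delta(s)=O(e^{-cs})$, with $c>0$, implies $c\le c_*$. A single component satisfies
\[
P(S_1(s)>t)=e^{-t}+(1-e^{-t})\,s/t,\qquad t\ge s .
\]
The choice $t=s+1$ gives $\Delta(s)\ge e^{-s-1}/(s+1)$. Hence $c\le1$.

Put $\sigma:=\kappa_L-\kappa_\ell$ and write $\bm w=(\bm w',w_d)$. Fix $\bm\tau\in[0,\infty)^{d-1}$ and set
\[
\psi(\lambda):=\int e^{-\langle\bm\tau,\bm w'\rangle-\lambda w_d}\,\sigma(d\bm w),\qquad\lambda>0 .
\]
Choose $\bm t$ with $t_d=\lambda$ and $t_r-t_{r+1}=\tau_r$ for $r<d$. By Lemma \ref{lem:polynomial}, $\psi(\lambda)$ is the coefficient of $s^d$ in the polynomial $\pi_L(s;\bm t)-\pi_\ell(s;\bm t)$, whose absolute value is at most $\Delta(s)$ for $s\le\lambda$. Its $d$-th difference at the points $\lambda-d,\dots,\lambda$ equals $d!\,\psi(\lambda)$. Hence there is a constant $K$ with
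\[
\abs{\psi(\lambda)}\le Ke^{-c\lambda}\qquad\text{for all large }\lambda .
\]

We now use a device of Phragm\'en (1904). For $0<b<c$, expansion of the outer exponential function gives
\[
\int e^{-\langle\bm\tau,\bm w'\rangle}\left(1-\exp\left(-e^{\lambda(b-w_d)}\right)\right)\sigma(d\bm w)=\sum_{i=1}^\infty\frac{(-1)^{i-1}}{i!}\,e^{i\lambda b}\,\psi(i\lambda).
\]
Sum and integral may be interchanged, because $e^{-\lambda w_d}$ is integrable with respect to $\kappa_L+\kappa_\ell$ by \eqref{eq:laplace}. For large $\lambda$ the right-hand side is at most $K(\exp(e^{-\lambda(c-b)})-1)$ in absolute value, which tends to zero as $\lambda\to\infty$. For $\lambda\ge1$ the integrand on the left is bounded by $e^{b-w_d}$. Dominated convergence yields
\[
\int_{\set{w_d<b}}e^{-\langle\bm\tau,\bm w'\rangle}\,\sigma(d\bm w)=0
\]
whenever $\set{w_d=b}$ is a null set of $\kappa_L+\kappa_\ell$. By continuity from the left, this holds for all $b\le c$. Since $\bm\tau$ is arbitrary, the uniqueness theorem for Laplace transforms shows that $\kappa_L$ and $\kappa_\ell$ agree on all sets $E\times[0,b)$, with $E$ Borel and $b\le c$. They therefore agree on $\set{w_d<c}$. By \eqref{eq:truncation} we have $\kappa_{L\wedge c}=\kappa_{\ell\wedge c}$.

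Taking $t_j=1$ for $j\notin A$ in the definition of $\Delta(s)$ shows that the components in $A$ satisfy the same hypothesis. So $L_A\wedge c$ and $\ell_A\wedge c$ have the same chain measure for each $A$. Since $c\le1$, the functions $L\wedge c$ and $\ell\wedge c$ coincide on the axes. Theorem \ref{thm:chain} gives $L\wedge c=\ell\wedge c$, that is, $c\le c_*$.

For the last assertion we only have to check that any limit of $\bm S(s)/s$ has a survival function of the form $H_D$. Let $N_s$ be the number of arrivals up to time $s$ and $n:=\lfloor s\rfloor$. We have $S_j(s)=\Gamma_{T_j(N_s)}$, with $T_j(0):=1$. By \eqref{eq:renyi},
\[
P(T_j(N_s)\ne T_j(n))=E\left(1-\frac{\min(N_s,n)}{\max(N_s,n)}\right)\to_{s\to\infty}0 .
\]
As $\Gamma_i/i\to1$ almost surely and $\bm T(n)/n$ is tight, $\bm S(s)/s-\bm T(n)/n$ tends to zero in probability. Theorem \ref{thm:doa}\,(ii) completes the proof.
\end{proof}

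Both stabilities of copulas thus appear as scale invariance of the record times. Max-stability is exact invariance in discrete time, by Theorem \ref{thm:doa}\,(i). Exceedance stability is invariance in Poisson time up to an exponentially small error.

\section{Record Times in a $\delta$-Neighborhood}\label{sec:delta}

Between the GPC and the full domain of attraction lie the \emph{$\delta$-neighborhoods}, $\delta>0$; see Falk, Padoan and Wisheckel (2018), Section 6. In our notation, their defining condition is that, for some $K\ge1$,
\begin{equation}\label{eq:delta}
\abs{L(\bm x)-\ell(\bm x)}\le K\ell(\bm x)\norm{\bm x}_\infty^\delta,\qquad\bm x\in[0,1]^d .
\end{equation}

\begin{prop}
Condition \eqref{eq:delta} implies $\Delta(s)=O(s^{-\delta})$.
\end{prop}

\begin{proof}
We have $L\ge\ell/d$ on $[0,1]^d$, and $\abs{e^{-a}-e^{-b}}\le\abs{a-b}e^{-b/d}$ for $a\ge b/d\ge0$. On $[0,1]^d$ this gives
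\[
\abs{e^{-sL}-e^{-s\ell}}\le Ks\,\ell^{1+\delta}e^{-s\ell/d},\qquad\abs{\varphi_L(\bm x)-\varphi_\ell(\bm x)}\le dK\norm{\bm x}_\infty^\delta .
\]
The first bound is $O(s^{-\delta})$ uniformly. Outside $[0,1]^d$ the first difference is at most $e^{-s}$ and the second bound holds trivially.

Note that $\varphi_L(\bm x)=P(\bm x\le\bm\zeta)$, where $\zeta_j$ is the smallest $j$-th component of the marks arriving during $(s,t_j]$ in an independent Poisson process belonging to $L$. Conditioning on $\bm\zeta$ and using \eqref{eq:xi} with the inclusion-exclusion principle, we get
\[
\abs{E(\varphi_L(\bm\xi_L(s)))-E(\varphi_L(\bm\xi_\ell(s)))}\le2^d\sup\abs{e^{-sL}-e^{-s\ell}}=O(s^{-\delta}).
\]
Replacing $\varphi_L$ by $\varphi_\ell$ in the second expectation changes it by at most $dKs^{-\delta}E(\norm{\bm\eta}_\infty^\delta)$. Neither bound depends on $\bm t$, so the assertion follows from \eqref{eq:phi}.
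\end{proof}

We do not know whether a polynomial rate, conversely, forces $C$ to lie in a $\delta$-neighborhood.

\section{Estimation from Record Times}\label{sec:estimation}

\subsection{A single sequence of records}

So far we have used the law of the record times. For the $D$-norm, one realization is enough. For $\bm t\ge\bm 1$ put $t^*:=\max_jt_j$ and
\[
\hat H_N(\bm t):=\frac1{\log(N)}\sum_{n\le N/t^*}\frac1n\,1(\bm T(n)>n\bm t).
\]
This statistic depends only on the record times up to time $N$.

\begin{theorem}
If $C\in\mathcal D(G)$, then $\hat H_N(\bm t)\to H_D(\bm t)$ almost surely for each $\bm t\ge\bm 1$. There are estimators of the $D$-norm, based on the record times up to time $N$ alone, which are strongly consistent for every copula in a domain of attraction.
\end{theorem}

\begin{proof}
We follow the usual argument for logarithmic averages (Lacey and Philipp (1990)). Put $B_n:=1(\bm T(n)>n\bm t)$. Then $E(B_n)\to H_D(\bm t)$ by Theorem \ref{thm:doa}. For $n>mt^*$, let $B_n'$ be the indicator $B_n$ computed with the first $\lfloor mt^*\rfloor$ observations ignored. It is independent of $B_m$. It equals $B_n$ unless an ignored observation holds a record at time $n$, which has probability at most $dt^*m/n$. Hence
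\[
\abs{\operatorname{Cov}(B_m,B_n)}\le dt^*m/n,\qquad m\le n,
\]
the bound being trivial for $n\le mt^*$. It follows that $\operatorname{Var}(\hat H_N(\bm t))=O(1/\log(N))$. Chebyshev's inequality and the Borel--Cantelli lemma give almost sure convergence along $N_i=\lceil\exp(i^2)\rceil$. This extends to all $N$, because $\log(N)\hat H_N(\bm t)$ is nondecreasing and $\log(N_{i+1})/\log(N_i)\to1$.

The extreme value copulas form a closed set of copulas by Theorem \ref{thm:classical}. Thus the $D$-norms form a compact metric space under locally uniform convergence. Let $\bm t^{(1)},\bm t^{(2)},\dots$ enumerate the rational points of $[1,\infty)^d$. By \eqref{eq:pG}, Corollary \ref{cor:continuity} and Theorem \ref{thm:doa}\,(iii), the map from $\norm\cdot_D$ to the sequence $(H_D(\bm t^{(i)}))_{i\in\N}$ is continuous and one-to-one. So its inverse is continuous. From a fixed dense sequence of $D$-norms, select the first one, $\norm\cdot_{D'}$, for which
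\[
\sum_{i=1}^\infty2^{-i}\min\left(1,\abs{\hat H_N(\bm t^{(i)})-H_{D'}(\bm t^{(i)})}\right)
\]
is within $1/N$ of its infimum. At the true norm this sum tends to zero almost surely. Hence it does so at the selected norm, which therefore converges to the true one.
\end{proof}

For a GPC and $\bm u$ close to zero, the joint exceedance probability is
\[
P(\bm U\ge\bm 1-\bm u)=\sum_{\emptyset\ne A\subset[d]}(-1)^{\abs A-1}\norm{\bm u_A}_D ,
\]
so it can also be estimated consistently from the dates of the records. A sample of size $N$ contains only about $\log(N)$ records per component. The theorem describes the information in these dates; it does not offer a competitor to estimators that use the whole sample.

\subsection{Confidence intervals with unknown margins}

Falk, Padoan and Wisheckel (2018) extrapolate beyond the data by means of a count which is exactly binomial when the margins are known. Record events give such a count when the margins are unknown.

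Suppose that $C$ is a GPC with $c_*\ge c>0$. Fix $s>0$ and $\bm t\ge\bm 1$, and let $\varepsilon$ be the bound in \eqref{eq:upper} with $c$ in place of $c_*$. Divide the Poisson time axis into windows of length $st^*$ and restart the records in each window. Among a fixed number of windows, the number of those in which $\bm S(s)>s\bm t$ occurs is exactly binomial. By \eqref{eq:upper}, its success probability is within $\varepsilon$ of $H_D(\bm t)$, and within $2\varepsilon$ of $P(\bm S(s')>s'\bm t)$ for every $s'\ge s$.

The Clopper--Pearson interval, widened by $2\varepsilon$ on each side, therefore covers all these probabilities simultaneously with at least its nominal level. This includes horizons $s'$ far beyond the observation period.

\begin{thebibliography}{99}

\bibitem{ABF} Aulbach, S., Bayer, V. and Falk, M. (2012). A multivariate piecing-together approach with an application to operational loss data. \emph{Bernoulli} 18, 455--475.

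\bibitem{CEH} Calder, J., Esedo\=glu, S. and Hero, A. O. (2014). A Hamilton--Jacobi equation for the continuum limit of nondominated sorting. \emph{SIAM J. Math. Anal.} 46, 603--638.

\bibitem{De} Deheuvels, P. (1984). Probabilistic aspects of multivariate extremes. In \emph{Statistical Extremes and Applications}, 117--130. Reidel, Dordrecht.

\bibitem{DE} Dombry, C. and \'Eyi-Minko, F. (2013). Regular conditional distributions of continuous max-infinitely divisible random fields. \emph{Electron. J. Probab.} 18, no.~7.

\bibitem{DFZ} Dombry, C., Falk, M. and Zott, M. (2019). On functional records and champions. \emph{J. Theoret. Probab.} 32, 1252--1277. arXiv:1510.04529.

\bibitem{DRS} Dombry, C., Ribatet, M. and Stoev, S. (2018). Probabilities of concurrent extremes. \emph{J. Amer. Statist. Assoc.} 113, 1565--1582. arXiv:1503.05748.

\bibitem{DZ} Dombry, C. and Zott, M. (2018). Multivariate records and hitting scenarios. \emph{Extremes} 21, 343--361.

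\bibitem{Fa} Falk, M. (2019). \emph{Multivariate Extreme Value Theory and D-Norms}. Springer, Cham.

\bibitem{FKP} Falk, M., Khorrami Chokami, A. and Padoan, S. A. (2018). On multivariate records from random vectors with independent components. \emph{J. Appl. Probab.} 55, 43--53. arXiv:1707.08065.

\bibitem{FPW} Falk, M., Padoan, S. A. and Wisheckel, F. (2018). Generalized Pareto copulas: a key to multivariate extremes. arXiv:1811.09511.

\bibitem{Ga} Galambos, J. (1987). \emph{The Asymptotic Theory of Extreme Order Statistics}, 2nd ed. Krieger, Malabar.

\bibitem{GeR} Genest, C. and Rivest, L.-P. (2001). On the multivariate probability integral transformation. \emph{Statist. Probab. Lett.} 53, 391--399.

\bibitem{GKR} Ghoudi, K., Khoudraji, A. and Rivest, L.-P. (1998). Propri\'et\'es statistiques des copules de valeurs extr\^emes bidimensionnelles. \emph{Canad. J. Statist.} 26, 187--197.

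\bibitem{GoR} Goldie, C. M. and Resnick, S. I. (1989). Records in a partially ordered set. \emph{Ann. Probab.} 17, 678--699.

\bibitem{HR} de Haan, L. and Resnick, S. I. (1977). Limit theory for multivariate sample extremes. \emph{Z. Wahrsch. Verw. Gebiete} 40, 317--337.

\bibitem{Hs} Hsing, T. (1989). Extreme value theory for multivariate stationary sequences. \emph{J. Multivariate Anal.} 29, 274--291.

\bibitem{LaP} Lacey, M. T. and Philipp, W. (1990). A note on the almost sure central limit theorem. \emph{Statist. Probab. Lett.} 9, 201--205.

\bibitem{LP} Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press, Cambridge.

\bibitem{Ph} Phragm\'en, E. (1904). Sur une extension d'un th\'eor\`eme classique de la th\'eorie des fonctions. \emph{Acta Math.} 28, 351--368.

\bibitem{Pi} Pickands, J. III (1971). The two-dimensional Poisson process and extremal processes. \emph{J. Appl. Probab.} 8, 745--756.

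\bibitem{Re} R\'enyi, A. (1962). Th\'eorie des \'el\'ements saillants d'une suite d'observations. In \emph{Colloquium on Combinatorial Methods in Probability Theory}. Aarhus University.

\end{thebibliography}

\end{document}
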